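# A short convergence proof for subgradient-oriented descent with a strict standard model on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hosseini's convergence theorem for Noll's subgradient-oriented descent method on a complete Riemannian manifold. The objective is locally Lipschitz, its standard model is strict, its initial sublevel set is bounded, and the scaling operators are uniformly bounded and uniformly positive definite. We show that the method either stops at a critical point or generates an infinite sequence all of whose accumulation points are critical. If the Kurdyka–Łojasiewicz inequality holds at one accumulation point, the sequence converges to it. No safeguard against small or large step sizes is needed.

*Key words and phrases.* Riemannian manifolds, Clarke subdifferential, strict model, descent methods, Kurdyka–Łojasiewicz inequality.

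*AMS Subject Classifications:* 49J52, 65K05, 58C05.

## 1. Introduction

The subject of this paper is the minimization of a locally Lipschitz function on a Riemannian manifold by a descent method that uses only subgradients at the current iterate. Two questions arise for such a method: whether its accumulation points are critical, and whether there is only one of them.

For smooth functions the second question is well understood. Absil, Mahony and Andrews [1] showed, for analytic functions, that a bounded descent sequence converges when each decrease dominates the product of the gradient norm and the step length. Noll and Rondepierre [14] treated line search and trust-region methods for $C^1$ functions under the Kurdyka–Łojasiewicz inequality.

For nonsmooth functions, this inequality alone does not force convergence to a critical point; see Noll [13]. In the same paper Noll proved convergence in $\mathbb R^n$ for a subgradient-oriented method, assuming in addition that the standard model of the objective is strict. A related trust-region method is studied in [2].

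Convergence results on manifolds can be found in [4, 11] and, for upper-$C^2$ functions on submanifolds, in [9]. Hosseini [7, Theorem 4.5] carried Noll's result over to complete Riemannian manifolds. For a bounded initial sublevel set and a strict standard model, that theorem gives at least one critical accumulation point. If the Kurdyka–Łojasiewicz inequality also holds, it gives convergence of the whole sequence. The proof refers to [13] for termination of the inner loop. It then distinguishes several kinds of subsequences, returns to the last backtracking step of each inner loop, passes to limits using parallel transport, and makes the Kurdyka–Łojasiewicz inequality uniform on the set of accumulation points.

In this paper we derive the theorem, including termination of the inner loop, from two local facts. First, an accumulation point at which the Kurdyka–Łojasiewicz inequality holds is the limit of the iterates (Lemma 3.2). Second, an infinite run of the method cannot converge to a noncritical point at which the standard model is strict (Proposition 4.2). The inequality holds automatically at noncritical points, so these two facts answer both questions at once. An inner loop that never ends is a run with a constant base point, so the second fact also proves termination. None of the constructions listed above is needed.

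Under the same hypotheses, this argument shows that *every* accumulation point is critical, even without the small step size safeguard. It also dispenses with the upper bound on the step size and with the distance condition on the retraction imposed in [7].

The ingredients have classical sources. Lemma 3.2 is a version of the capture theorem of [1]; see also [11] and [15, Section 3.2]. We prove it with a monotone quantity in place of the usual induction. The Kurdyka–Łojasiewicz inequality at noncritical points appears in [3, 4, 7]. Bounding the step parameter from below near a noncritical point, and charging the distance travelled there to the decrease of the objective, are familiar from trust-region theory [6, Section 6.4]. The last step of Proposition 4.2 is a form of the aggregation argument of Wolfe [16] and Kiwiel [10]; compare [12, Lemma 3.30]. Our contribution is the reduction of the whole theorem to the two facts above, and the stronger conclusion that results.

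## 2. Preliminaries

Throughout, $M$ is a connected, complete, finite-dimensional Riemannian manifold with distance $\operatorname{dist}$ and open balls $B(x,r)$, and $f:M\to\mathbb R$ is locally Lipschitz. By the Hopf–Rinow theorem, closed bounded subsets of $M$ are compact.

**Definition 2.1** (Retraction). A smooth map $R:TM\to M$ is a *retraction* if each restriction $R_x=R|_{T_xM}$ satisfies $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$.

Fix a retraction $R$ and a point $\bar x\in M$. The map $(x,d)\mapsto\exp_x^{-1}(R_x(d))$ is smooth near $(\bar x,0)$. At $d=0$ it vanishes, and its derivative in $d$ is the identity. By Taylor's formula there is a constant $C$ such that, for all $x$ near $\bar x$ and all $d\in T_xM$ of sufficiently small norm,

$$
\|\exp_x^{-1}(R_x(d))-d\|\le C\|d\|^2,\qquad \operatorname{dist}(x,R_x(d))\le 2\|d\|. \tag{2.1}
$$

We write $f^\circ(x;d)$ and $\partial f(x)\subset T_xM$ for the Clarke directional derivative and subdifferential of $f\circ R_x$ at $0$. They do not depend on the choice of $R$. A point $x$ is *critical* if $0\in\partial f(x)$. We use only the following basic properties; see [5, Propositions 2.1.2 and 2.1.5] and, for manifolds, [8, Theorem 2.9].

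**Theorem 2.2.**

(a) *The set $\partial f(x)$ is nonempty, convex and compact, and $f^\circ(x;d)=\max_{h\in\partial f(x)}\langle h,d\rangle$.*

(b) *The map $\partial f$ is locally bounded, and its graph is closed in $TM$.*

By (b), if $\bar x$ is not critical, there are $\sigma,K>0$ such that

$$
\sigma\le\|h\|\le K\qquad\text{for all $x$ near $\bar x$ and all } h\in\partial f(x). \tag{2.2}
$$

## 3. The Kurdyka–Łojasiewicz inequality and descent sequences

**Definition 3.1** (The Kurdyka–Łojasiewicz inequality). The function $f$ satisfies the *Kurdyka–Łojasiewicz inequality* at $\bar x$ if there are $\eta>0$, a neighborhood $U$ of $\bar x$ and a concave function $\kappa:[0,\eta]\to[0,\infty)$ with the following properties:

- $\kappa(0)=0$, and on $(0,\eta)$ the function $\kappa$ is $C^1$ with $\kappa'>0$;
- every $x\in U$ with $f(\bar x)<f(x)<f(\bar x)+\eta$ satisfies
$$\kappa'\big(f(x)-f(\bar x)\big)\operatorname{dist}(0,\partial f(x))\ge1.$$

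By (2.2), the inequality holds at every noncritical point, with $\kappa(s)=s/\sigma$.

**Lemma 3.2.** *Let $x_{j+1}=R_{x_j}(d_j)$, and suppose that for some $c>0$ and all $j$,*

$$
f(x_j)-f(x_{j+1})\ge c\,\operatorname{dist}(0,\partial f(x_j))\,\|d_j\|>0. \tag{3.1}
$$

*If $f$ satisfies the Kurdyka–Łojasiewicz inequality at an accumulation point $\bar x$ of $\{x_j\}$, then $x_j\to\bar x$.*

*Proof.* Choose $r>0$ such that $B(\bar x,r)\subset U$ and (2.1) holds for $x\in B(\bar x,r)$ and $\|d\|\le r$. The values $f(x_j)$ decrease strictly to $f(\bar x)$. Hence, for large $j$, we may define

$$
a_j=\kappa\big(f(x_j)-f(\bar x)\big),\qquad b_j=\min\{r,\operatorname{dist}(x_j,\bar x)\}.
$$

The sequence $a_j\ge0$ decreases, so it converges, and $a_j-a_{j+1}\le cr$ for large $j$. We claim that for such $j$,

$$
b_{j+1}\le b_j+\tfrac2c\,(a_j-a_{j+1}). \tag{3.2}
$$

If $x_j\notin B(\bar x,r)$, this is clear because $b_{j+1}\le r=b_j$. If $x_j\in B(\bar x,r)$, then concavity, (3.1) and the Kurdyka–Łojasiewicz inequality give

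$$
a_j-a_{j+1}\ge\kappa'\big(f(x_j)-f(\bar x)\big)\big(f(x_j)-f(x_{j+1})\big)\ge c\|d_j\|.
$$

Thus $\|d_j\|\le r$, and (2.1) yields $\operatorname{dist}(x_j,x_{j+1})\le\frac2c(a_j-a_{j+1})$. The triangle inequality gives (3.2).

By (3.2), the nonnegative sequence $b_j+\frac2c a_j$ is eventually nonincreasing. Therefore $b_j$ converges, and its limit is $0$ because $\bar x$ is an accumulation point. ∎

## 4. Subgradient-oriented descent on Riemannian manifolds

**Definition 4.1** (Strict standard model). The *standard model* of $f$ is $\Phi(x,d)=f(x)+f^\circ(x;d)$. It is *strict* at $\bar x$ if for every $\varepsilon>0$ there is a convex ball centered at $\bar x$ in which all points $x,y$ satisfy

$$
f(y)\le\Phi(x,\exp_x^{-1}(y))+\varepsilon\operatorname{dist}(x,y).
$$

Take $y=R_x(d)$ in this definition. By Theorem 2.2, the functions $f^\circ(x;\cdot)$ have a common Lipschitz constant for $x$ near $\bar x$. So (2.1) allows us to replace $\exp_x^{-1}(y)$ by $d$ at the cost of an error $O(\|d\|^2)$. Consequently, if the standard model is strict at $\bar x$, then for every $\varepsilon>0$ there is $r>0$ such that

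$$
f(R_x(d))\le f(x)+f^\circ(x;d)+\varepsilon\|d\|\qquad\text{for } x\in B(\bar x,r),\ \|d\|\le r. \tag{4.1}
$$

We now write Algorithms 1 and 2 of [7] as a single loop. The bounds $\lambda,\Lambda$ on the scaling operators are those of [7, Definition 4.1], which are also used in the proof given there. We allow $t_-=0$ and $t^-=\infty$.

---

**Algorithm 1** Subgradient-oriented descent

**Parameters:** $0<c_1<c_2<1$, $\ c_1<\Gamma<1$, $\ 0<\theta<\Theta<1$, $\ 0\le t_-<t^-\le\infty$, $\ 0<\lambda\le\Lambda<\infty$.

**Initialize:** $x=x_1\in M$ and $t>0$.

1. If $0\in\partial f(x)$, stop. Otherwise choose a symmetric operator $P$ on $T_xM$ with eigenvalues in $[\lambda,\Lambda]$, choose $g_0\in\partial f(x)$, and set $\mathcal G=\{g_0\}$.

2. *(Trial.)* Compute
$$
d=\operatorname*{argmin}_{w\in T_xM}\Big\{\max_{h\in\mathcal G}\langle h,w\rangle+\frac1{2t}\langle Pw,w\rangle\Big\},\qquad g^*=-\frac1tPd,
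$$
$$
\delta=-\max_{h\in\mathcal G}\langle h,d\rangle,\qquad \rho=\frac{f(x)-f(R_x(d))}{\delta},\qquad \tilde\rho=\frac{-f^\circ(x;d)}{\delta}.
$$

3. *(Acceptance.)* If $\rho\ge c_1$, do the following. Replace $x$ by the next iterate $R_x(d)$. Put $t'=t/\theta$ if $\rho\ge\Gamma$, and $t'=t$ otherwise. Replace $t$ by $\min\{t^-,\max\{t_-,t'\}\}$ and go to Step 1.

4. If $\rho<c_1$, choose $g\in\partial f(x)$ with $\langle g,d\rangle=f^\circ(x;d)$. Replace $\mathcal G$ by any compact (for instance, finite) subset of $\partial f(x)$ containing $g$ and $g^*$.

5. If $\tilde\rho\ge c_2$, replace $t$ by a number in $[\theta t,\Theta t]$ *(reduction)*. Otherwise keep $t$ *(null trial)*. Go to Step 2.

---

Thus each trial is an acceptance, a reduction or a null trial. We call the current point $x$ the *base point* of the trial.

The problem in Step 2 is strongly convex. Its optimality condition says that $g^*$ is a subgradient at $d$ of the support function of $\mathcal G$. This means that $g^*\in\operatorname{conv}\mathcal G$ and $\langle g^*,d\rangle=\max_{h\in\mathcal G}\langle h,d\rangle$. Hence

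$$
g^*\in\partial f(x),\qquad t\delta=\langle Pd,d\rangle,\qquad \langle h,d\rangle\le-\delta\quad\text{for all }h\in\mathcal G. \tag{4.2}
$$

Base points are noncritical, so $g^*\ne0$, $d\ne0$ and $\delta>0$. In particular, every step of the algorithm is well defined. With $\alpha=\lambda/\Lambda$, the eigenvalue bounds give

$$
\frac t\Lambda\|g^*\|\le\|d\|\le\frac t\lambda\|g^*\|,\qquad \delta\ge\frac\lambda t\|d\|^2\ge\alpha\|g^*\|\,\|d\|. \tag{4.3}
$$

**Proposition 4.2.** *Suppose that Algorithm 1 performs infinitely many trials, and that their base points, listed with repetitions, converge to a point $\bar x$ at which the standard model is strict. Then $\bar x$ is critical.*

*Proof.* Suppose that $\bar x$ is not critical. Take $\sigma,K$ from (2.2), and take $r$ from (4.1) with $\varepsilon=(c_2-c_1)\alpha\sigma$. After discarding finitely many trials, we may assume that every base point lies in $B(\bar x,r)$ and satisfies (2.2).

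*The numbers $t$ and $\delta$ stay away from zero.* In a reduction we have $\rho<c_1$ and $\tilde\rho\ge c_2$, so by (4.3),

$$
f(R_x(d))-f(x)-f^\circ(x;d)=(\tilde\rho-\rho)\delta>(c_2-c_1)\delta\ge\varepsilon\|d\|.
$$

Then (4.1) forces $\|d\|>r$, and (4.3) gives $t>\lambda r/K$. So a reduction never takes $t$ below $\theta\lambda r/K$. Any other trial replaces $t$ by a number at least $\min\{t,t^-\}$. Hence there is $\tau>0$ with $t\ge\tau$ in all trials. By (4.3), also $\delta\ge\delta_0:=\alpha\sigma^2\tau/\Lambda$.

*All but finitely many trials are null.* The values of $f$ at the base points are nonincreasing and converge to $f(\bar x)$. Each acceptance lowers the value by at least $c_1\delta_0$, so there are finitely many acceptances. After the last of them $t$ never increases, and each reduction multiplies it by at most $\Theta<1$. Since $t\ge\tau$, there are finitely many reductions.

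*Null trials cannot continue forever.* From some trial on, $x$, $P$ and $t$ are therefore fixed. Index these trials by $k$. The set $\mathcal G_{k+1}$ contains $g_k^*=-Pd_k/t$ and $g_k$, so (4.2) for trial $k+1$ gives

$$
\langle Pd_k,d_{k+1}\rangle\ge t\delta_{k+1},\qquad\langle g_k,d_{k+1}\rangle\le-\delta_{k+1}. \tag{4.4}
$$

By the first inequality and (4.2),

$$
\lambda\|d_k-d_{k+1}\|^2\le t\delta_k-2\langle Pd_k,d_{k+1}\rangle+t\delta_{k+1}\le t(\delta_k-\delta_{k+1}).
$$

Hence $\delta_k$ decreases to a limit $\delta_\infty\ge\delta_0$, and $d_k-d_{k+1}\to0$. Since trial $k$ is null, $\langle g_k,d_k\rangle>-c_2\delta_k$. Combining this with the second inequality in (4.4), we obtain

$$
\delta_{k+1}-c_2\delta_k<\langle g_k,d_k-d_{k+1}\rangle\le K\|d_k-d_{k+1}\|.
$$

In the limit $(1-c_2)\delta_\infty\le0$, a contradiction. ∎

The next theorem contains both assertions of [7, Theorem 4.5].

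**Theorem 4.3.** *Let $f$ be locally Lipschitz on the complete Riemannian manifold $M$. Assume that $L=\{x\in M: f(x)\le f(x_1)\}$ is bounded and that the standard model of $f$ is strict at every point of $L$. Then Algorithm 1 performs finitely many trials at each iterate. It either stops at a critical point or generates an infinite sequence $\{x_j\}$. In the second case:*

(a) *The sequence has an accumulation point, and every accumulation point is critical.*

(b) *If $f$ satisfies the Kurdyka–Łojasiewicz inequality at an accumulation point $\bar x$, then $x_j\to\bar x$ and $\bar x$ is critical.*

*Proof.* Acceptances decrease $f$, so all iterates lie in the compact set $L$. If infinitely many trials were performed at one iterate, Proposition 4.2 would show that this iterate is critical, contrary to Step 1. So the algorithm either stops at a critical point or generates an infinite sequence, which has an accumulation point in $L$.

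In the second case, let $d_j$ be the step accepted at $x_j$. From $\rho\ge c_1$, (4.2) and (4.3) we get

$$
f(x_j)-f(x_{j+1})\ge c_1\alpha\operatorname{dist}(0,\partial f(x_j))\,\|d_j\|>0,
$$

which is (3.1). If the Kurdyka–Łojasiewicz inequality holds at an accumulation point $\bar x$, then $x_j\to\bar x$ by Lemma 3.2, and $\bar x$ is critical by Proposition 4.2. This proves (b).

A noncritical accumulation point would satisfy the Kurdyka–Łojasiewicz inequality, with $\kappa(s)=s/\sigma$, and would therefore be critical by (b). So there is no such point, which proves (a). ∎
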